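# Task Weighting with Trajectory Optimisation: A Sharp Threshold for Exact Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory optimisation based task weighting (TOW) chooses the weights of meta-learning tasks by looking ahead over several mini-batches. Its known guarantee stops at an error floor that tuning the learning rate does not remove. We determine when a floor exists and how large it is. The answer depends on a number $\Lambda$, a scaled ratio of the learning rate to the precision of the prior on the weights. For $\Lambda\le1$, TOW with stationary weights drives the squared gradient of the true meta-objective to zero at rate $N^{-1/2}$ in $N$ updates, even if the weights stay far from uniform. For every $\Lambda>1$ it can fail. When $\Lambda\ge2$, the worst-case floor is of order $n^{-1/2}e^{-\Theta(n/\Lambda^2)}$, where $n$ is the number of look-ahead tasks. We also prove that no choice of task weights improves the rate $N^{-1/2}$.

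## 1 Introduction

Meta-learning algorithms such as MAML (Finn et al., 2017) usually give the same weight to every task in a mini-batch. Nguyen, Do and Carneiro (2023) proposed TOW, which obtains the weights from an optimal control problem over $T$ mini-batches of $M$ tasks. The problem is solved by the iterative linear quadratic regulator (iLQR).

Their main theorem bounds the average squared gradient of the weighted validation loss, after $N$ updates with learning rate $\alpha$, by $\epsilon_0+O(1/(\alpha N))$, where

$$
\epsilon_0=\frac{4\delta B\sqrt M+\alpha^2\tilde\sigma^2\tilde S(\delta\sqrt M+1)}{\alpha\,[2-\alpha\tilde S(\delta\sqrt M+1)]}\ \ge\ \frac{2\delta B\sqrt M}{\alpha}. \tag{1}
$$

Here $B$ bounds the loss, $\tilde S$ and $\tilde\sigma^2$ are smoothness and variance constants, and $\delta$ is an unquantified bound on the distance of the weights from uniform. For a fixed prior, $\delta$ is in general of order $\alpha$ (see Eq. (6)), so $\epsilon_0$ does not vanish with $\alpha$. Moreover, the proof takes expectations as though the weights and the iterate were independent of the current mini-batch. In TOW both depend on it, and also on later mini-batches.

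In this paper we analyse TOW with this dependence included. Let $\beta_u$ be the precision of the prior and $G$ a bound on the task gradients, and put

$$
n=M(T-1),\qquad \Lambda=\frac{\alpha M^2(T-1)G^2}{\beta_u}. \tag{2}
$$

Our contributions are the following.

- We replace (1) by an explicit bound for the true meta-objective, without assuming a bounded loss (Theorem 3). For stationary weights it has no floor when $\Lambda\le1$. It also gives the rate $N^{-1/2}$ for every fixed $\beta_u$ and any number of iLQR iterations.
- We show that the threshold $\Lambda=1$ is exact. For $\Lambda\ge2$, our floor is attained up to the constants in front of and inside the exponential (Theorem 5).
- We show that the rate is optimal among all weighting rules, even those that know the objective and all future tasks (Theorem 6).
- We give closed-form weights with the same guarantee, and we remove the floor for Adam dynamics (Proposition 8).

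## 2 Background

### 2.1 Meta-learning

Let $\ell_{ti}(x)$ be the validation loss, after adaptation, of task $i$ in mini-batch $t$ at the meta-parameter $x\in\mathbb R^D$. In MAML,

$$\ell_{ti}(x)=\ell^{(q)}\big(x-\gamma\nabla\ell^{(s)}(x)\big),$$

where $\ell^{(s)}$ and $\ell^{(q)}$ are the average losses on the task's support and query sets.

The random functions $\ell_{ti}$ are independent, and the law of $\ell_{ti}$ does not depend on $t$. This covers i.i.d. tasks, and also $M$ fixed tasks with fresh data. We write

$$
F_i=\mathbb E\,\ell_{ti},\qquad F=\frac1M\sum_{i=1}^MF_i,\qquad \mathcal E_N=\frac1N\sum_{t=1}^N\mathbb E\|\nabla F(x_t)\|^2 .
$$

A bar denotes an average over $i$, as in $\bar\ell_t=\frac1M\sum_i\ell_{ti}$. We also write $a_\pm=\max(\pm a,0)$.

### 2.2 Task weighting as a trajectory optimisation

TOW works in blocks of $T\ge2$ mini-batches, and $N$ is a multiple of $T$. Inside a block we number the steps from $1$. Given $x_1$, TOW minimises

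$$
J(u)=\sum_{t=1}^T\sum_{i=1}^M\Big[\ell_{ti}(x_t)+\frac{\beta_u}{2}\Big(u_{ti}-\frac1M\Big)^2\Big],\qquad x_{t+1}=x_t-\alpha\sum_{i=1}^Mu_{ti}\nabla\ell_{ti}(x_t), \tag{3}
$$

over $u\ge0$. The next block starts at $x_{T+1}$. As in the implementation of Nguyen et al., the prior mean and the starting point of iLQR are the uniform weights $\hat u_{ti}=1/M$. As in their proof, the dynamics is stochastic gradient descent (SGD).

## 3 Methodology

### 3.1 Stationary, closed-form and inexact weights

Put $v=Mu$, so that uniform weighting is $v=\mathbf 1$. Put $\lambda=\alpha M^2/\beta_u$, so that $\Lambda=\lambda(T-1)G^2$. We measure weights in the norm $\|v\|_{\rm rms}^2=\frac1{MT}\sum_{t,i}v_{ti}^2$, and we rescale the cost to

$$
\mathcal J(v)=\frac{M}{\beta_uT}J(v/M)=\frac{\lambda}{\alpha T}\sum_t\bar\ell_t(x_t)+\frac12\|v-\mathbf 1\|_{\rm rms}^2 .
$$

Let $g_{ti}=\nabla\ell_{ti}(x_t)$ and $H_t=\frac1M\sum_iv_{ti}\nabla^2\ell_{ti}(x_t)$. The gradient $p_t$ of $\sum_{s\ge t}\bar\ell_s(x_s)$ with respect to $x_t$ satisfies

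$$
p_{T+1}=0,\qquad p_t=\bar g_t+(I-\alpha H_t)p_{t+1}. \tag{4}
$$

By the chain rule, the gradient of $\mathcal J$ in the rms inner product is

$$
\nabla\mathcal J(v)=v-\mathbf 1-A(v),\qquad A_{ti}(v)=\lambda\langle g_{ti},p_{t+1}\rangle . \tag{5}
$$

The *stationary* weights, meaning the Karush–Kuhn–Tucker points of (3), are therefore the solutions of

$$
v=(\mathbf 1+A(v))_+ . \tag{6}
$$

Freezing all gradients at $x_1$ gives the *closed-form* weights

$$
v^0=(\mathbf 1+A^0)_+,\qquad A^0_{ti}=\lambda\langle h_{ti},p^0_{t+1}\rangle,\qquad h_{ti}=\nabla\ell_{ti}(x_1),\qquad p_t^0=\sum_{s=t}^T\bar h_s . \tag{7}
$$

**Definition 1.** Weights $u\ge0$ have *tolerance* $\kappa\in[0,1]$ if

$$
J(u)-J^*\le\kappa^2\,(J(\hat u)-J^*),\qquad J^*=\min_{u'\ge0}J(u'). \tag{8}
$$

We also assign tolerance $0$ to all stationary weights and to the closed-form weights. The weights may be any measurable function of $x_1$ and of all tasks in the block.

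The line search of Nguyen et al. accepts only non-negative weights that do not increase $J$. Their solver therefore has tolerance $1$ for any number of iLQR iterations, including with their diagonal Gauss–Newton approximations.

### 3.2 Complexity analysis

Evaluating (7) takes one extra gradient per task and $O(MTD)$ further operations per block. It needs no Riccati recursion and no line search. It thus uses twice as many gradients as uniform weighting.

### 3.3 Convergence analysis

**Assumption 1.** Every $\ell_{ti}$ is twice continuously differentiable, with $\|\nabla\ell_{ti}\|\le G$ and $\|\nabla^2\ell_{ti}\|\le S$.

**Assumption 2.** For all $x$ and $i$, $\mathbb E\|\nabla\ell_{ti}(x)-\nabla F_i(x)\|^2\le\sigma^2$, where $0<\sigma\le G$. The initial point satisfies $F(x_1)-\inf F\le\Delta$.

These assumptions hold in the setting of Nguyen et al. Their sample loss takes values in $[0,B]$, and the loss, its gradient and its Hessian are Lipschitz, say with constants $L_0,S_0,\rho_0$. The MAML gradient is a product of two factors. The factor $I-\gamma\nabla^2\ell^{(s)}$ is bounded by $1+\gamma S_0$ and is $\gamma\rho_0$-Lipschitz. The other is bounded by $L_0$ and is $S_0(1+\gamma S_0)$-Lipschitz. One can therefore take

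$$G=\sigma=(1+\gamma S_0)L_0,\qquad S=S_0(1+\gamma S_0)^2+\gamma\rho_0L_0=\tilde S,\qquad \Delta=B.$$

Continuous second derivatives are already required by their analysis of iLQR.

Write $\omega=\alpha ST(1+\Lambda)^2$. The next two lemmas concern one block and are conditional on its starting point. The first quantifies $\delta$ and compares every solver with the closed form.

**Lemma 1.** *Let Assumptions 1 and 2 hold and $\omega\le1/500$. There is a random variable $Y\ge0$ with $\mathbb EY^2\le12\sigma^2/(MT)$ such that, with $W=\|\nabla F(x_1)\|+Y$, all weights of tolerance $\kappa$ satisfy*

$$
\|v-\mathbf 1\|_{\rm rms}\le3\Lambda,\qquad \max_{t\le T+1}\|x_t-x_1\|\le4\alpha T(1+\Lambda)W,\qquad G\|v-v^0\|_{\rm rms}\le(26\omega+\kappa\Lambda)W .
$$

*Proof.* See Appendix A.2.1. ∎

The second lemma contains the main idea. The two factors of $A^0_{ti}$ are independent. If the positive part in (7) is inactive, then

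$$\mathbb E[v^0_{ti}h_{ti}]=\nabla F_i(x_1)+\lambda(T-t)\,\mathbb E[h_{ti}h_{ti}^\top]\,\nabla F(x_1).$$

After averaging over $i$, looking ahead multiplies $\nabla F$ by a matrix that is at least the identity. A harmful bias can therefore come only from the constraint $u\ge0$.

**Lemma 2.** *Let Assumptions 1 and 2 hold and $d^0=\frac1{MT}\sum_{t,i}v^0_{ti}h_{ti}$. Then*

$$
\mathbb E\langle\nabla F(x_1),d^0\rangle\ge\|\nabla F(x_1)\|^2+\frac{\Lambda}{2G^2}\|\nabla F(x_1)\|^4-\mathcal B,\qquad
\mathcal B=\begin{cases}0,&\Lambda\le1,\\[2pt] \frac{\Lambda\sigma^2}{2n}e^{-n/(2\Lambda^2)},&1<\Lambda\le\sqrt n,\\[2pt] \frac{\Lambda\sigma^2}{4n},&\Lambda>\sqrt n.\end{cases}
$$

*Proof.* See Appendix A.2.2. ∎

**Theorem 3 (main result).** *Let Assumptions 1 and 2 hold, and let $\alpha ST(1+\Lambda)^2\le1/500$. Suppose that the weights of every block have tolerance $\kappa$, where $\kappa\Lambda\le1/4$. Then*

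$$
\mathcal E_N\le\frac{3\Delta}{\alpha N}+1200(1+\Lambda)^2\frac{\alpha S\sigma^2}{M}+72\frac{\kappa^2\Lambda^2\sigma^2}{MT}+2\Phi,
$$

*where*

$$
\Phi=\begin{cases}0,&\Lambda\le1,\\[2pt] \dfrac{G\sigma}{\sqrt n}\exp\!\Big(-\dfrac{n}{2\Lambda^2}\Big),&\Lambda>1.\end{cases}
$$

*Proof.* See Appendix A.3. ∎

**Corollary 4.** *Under Assumptions 1 and 2, take $\alpha=\frac1{40}\sqrt{M\Delta/(S\sigma^2N)}$.*

*(a) If $\kappa=0$, $\beta_u\ge\alpha M^2(T-1)G^2$ and $T\le1/(2000\alpha S)$, then*

$$\mathcal E_N\le240\,\sigma\sqrt{\frac{S\Delta}{MN}}.$$

*(b) Fix any $\beta_u>0$, $M$ and $T$, and let $\kappa=1$. For large $N$ the same bound holds with an additional term $O(1/N)$. The weighted criterion $\frac1N\sum_t\mathbb E\|\sum_iu_{ti}\nabla F_i(x_t)\|^2$ is also $O(N^{-1/2})$.*

*Proof.* In (a), $\Lambda\le1$ and $\omega\le1/500$. In (b), $\Lambda$ and $\omega$ are $O(N^{-1/2})$. Substitute into Theorem 3. By the first bound of Lemma 1, the weighted criterion is at most $2\mathcal E_N+18\Lambda^2G^2$. ∎

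**Remark 1.** Part (b) removes $\epsilon_0$ without changing the algorithm. Part (a) also allows $\beta_u\to0$, horizons of order $\sqrt N$, and weights that range over $[0,2/M]$ throughout training. In that regime TOW is not a small perturbation of uniform weighting.

### 3.4 Tightness

The threshold and the floor in Theorem 3 are properties of TOW itself.

**Theorem 5.** *Fix $M\ge1$, $T\ge2$, $G,S>0$ and $\Lambda>1$. There are $\epsilon,\alpha_0>0$ and an i.i.d. task distribution on $\mathbb R^2$, satisfying Assumptions 1 and 2 with $\sigma=G$ and $\Delta=3G^2/S$, with the following property. For every $\alpha\le\alpha_0$, with $\beta_u$ determined by (2), TOW with tolerance $0$ satisfies*

$$\mathbb P\big(\|\nabla F(x_t)\|=\epsilon\text{ for all }t\ge1\big)\ge\tfrac12 .$$

*If $\Lambda\ge2$, one can take $\epsilon^2\ge c\,G^2n^{-1/2}\exp(-Cn/\Lambda^2)$, where $c,C>0$ are universal.*

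*Proof.* See Appendix B. ∎

**Remark 2.** Let $N\to\infty$ and then $\alpha\to0$, with $\Lambda$ fixed and $\kappa=0$. By Theorems 3 and 5, $\mathcal E_N$ vanishes on all instances if and only if $\Lambda\le1$. Above the threshold, the worst-case floor is exponentially small while $\Lambda\ll\sqrt n$. It then saturates at order $G^2/\sqrt n$.

The rate in Corollary 4 cannot be improved by another cost function, horizon or solver.

**Theorem 6.** *Let $MN\ge\sigma^2/(S\Delta)$ and $G\ge\sigma+\sqrt{S\Delta}$. In a sufficiently large dimension there is an i.i.d. task distribution satisfying Assumptions 1 and 2 for which the following holds with probability at least $1/2$. Simultaneously for all $\alpha>0$ and all real weights $(u_{ti})$, the dynamics in (3) satisfies*

$$\min_{t\le N+1}\|\nabla F(x_t)\|^2\ge c\,\sigma\sqrt{\frac{S\Delta}{MN}},$$

*where $c>0$ is universal.*

*Proof.* See Appendix C. ∎

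### 3.5 Other learning rates and Adam

A cruder bound covers all horizons and all learning rates allowed by Nguyen et al.

**Proposition 7.** *Let Assumptions 1 and 2 hold, $\alpha<2/S$, and $J(u)\le J(\hat u)$ in every block. With $\tau=\alpha ST$,*

$$
\mathcal E_N\le\frac{2\Delta/(\alpha N)+\alpha S\sigma^2/M+4e^{2\tau}\Lambda G^2}{2-\alpha S}+4\tau e^{2\tau}\Lambda G^2 .
$$

Their experiments use Adam, which their proof does not treat.

**Proposition 8.** *Let Assumptions 1 and 2 hold, and fix $M,T,\beta_u$. Replace the dynamics in (3) by bias-corrected Adam, with moments carried across blocks. Use a fixed $\beta_1\in[0,1)$, a fixed denominator offset $\varepsilon>0$, and $\alpha=1-\beta_2=N^{-1/2}$. If $J(u)\le J(\hat u)$ in every block, then $\mathcal E_N=O(N^{-1/2}\log N)$.*

Both propositions are proved in Appendix D.

## 4 Related work

The closest work is Nguyen et al. (2023), to whom TOW and the formula for $\tilde S$ used above should be credited. We know of no later improvement of their theorem. Uniformly weighted MAML is analysed by Fallah et al. (2020) and Ji et al. (2022), and worst-case task weighting by Collins et al. (2020). The rate $N^{-1/2}$ for unbiased SGD is due to Ghadimi and Lan (2013).

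Weighting by a rectified inner product of gradients goes back to Ren et al. (2018), and (7) is a look-ahead form of their idea. They and Shu et al. (2019) analyse one-step schemes guided by a separate validation set. Gu et al. (2024) derive alignment scores for data selection from the classical adjoint equation, which is our (4). Das et al. (2026) study the horizon in data mixing, with persistent domain weights and strongly convex losses. In our setting the losses are non-convex, and each weight depends on the samples that drive later updates.

Ajalloeian and Stich (2020) prove a floor proportional to the squared additive bias of a gradient oracle. Their model has no look-ahead. Even ignoring this, bounding the bias through the size of the weights gives a floor of order $\Lambda^2G^2$, whereas Theorem 3 gives none for $\Lambda\le1$. Koloskova et al. (2023) use skewed noise to show that gradient clipping is biased, and our first example in Appendix B follows that idea.

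Drori and Shamir (2020) prove an $N^{-1/2}$ lower bound for SGD with step sizes that depend on norms and inner products of past iterates and gradients. Their bound does not cover look-ahead. The $N^{-1/2}$ oracle bound of Arjevani et al. (2023) does not apply under Assumption 1, where variance reduction attains $N^{-2/3}$ (Fang et al., 2018). Theorem 6 uses the chain function of Carmon et al. (2020), the orthogonal noise of Drori and Shamir, and a smooth cut-off like that of Arjevani et al. The added ingredient is a gate that blocks progress while the accumulated noise is large. In Proposition 8, the slowly changing second moment and its decoupling from recent gradients follow Défossez et al. (2022).

## 5 Discussion and conclusion

With stationary weights, the error floor of TOW is caused by the non-negativity constraint. It is absent on all instances exactly when $\beta_u\ge\alpha M^2(T-1)G^2$. In this range, both the stationary and the closed-form weights attain the best worst-case rate available to task weighting.

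The analysis has limitations. Theorem 3 needs $\alpha ST(1+\Lambda)^2$ to be small, and its constants are not optimised. For a solver known only not to increase the cost, it needs $\Lambda\le1/4$ and retains a term of order $\Lambda^2\sigma^2/(MT)$. The hard instances satisfy our assumptions, but their losses are unbounded. We have not identified a sharp threshold for Adam.

## A Convergence analysis for TOW

### A.1 Notations

Fix a block and condition on $x_1$. Let $\tau=\alpha ST\le\omega$ and $\rho=\|v-\mathbf 1\|_{\rm rms}$. The mean of $|v_{ti}-1|$ over the block is at most $\rho$.

The vectors $\xi_t=\bar h_t-\nabla F(x_1)$ are independent and centred, with $\mathbb E\|\xi_t\|^2\le\sigma^2/M$. Define

$$
Y=\max\Big\{\frac1T\max_{t\le T}\Big\|\sum_{s\le t}\xi_s\Big\|,\ \ \frac1{T-1}\max_{t\ge2}\Big\|\sum_{s\ge t}\xi_s\Big\|\Big\}.
$$

Doob's $L^2$ inequality, applied forwards and backwards, gives

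$$\mathbb EY^2\le\frac{4\sigma^2}{MT}+\frac{4\sigma^2}{M(T-1)}\le\frac{12\sigma^2}{MT}.$$

With $W=\|\nabla F(x_1)\|+Y$, we have for $1\le t\le T$

$$
\Big\|\sum_{s\le t}\bar h_s\Big\|\le TW,\qquad\|p^0_{t+1}\|\le(T-1)\min(G,W),\qquad|A^0_{ti}|\le\Lambda\min(1,W/G). \tag{9}
$$

Let $\hat x_t$ be the uniformly weighted trajectory from $x_1$. Then

$$\|x_{t+1}-\hat x_{t+1}\|\le(1+\alpha S)\|x_t-\hat x_t\|+\frac{\alpha G}{M}\sum_i|v_{ti}-1|.$$

Iterating this, and using that $\bar\ell_t$ is $G$-Lipschitz and $\hat x_1=x_1$, gives for every $\alpha$

$$
\max_{t\le T+1}\|x_t-\hat x_t\|\le e^\tau\alpha TG\rho,\qquad\mathcal J(v)-\mathcal J(\mathbf 1)\ge\tfrac12\rho^2-e^\tau\Lambda\rho . \tag{10}
$$

In particular, $J^*$ is attained, and $J(u)\le J(\hat u)$ implies $\rho\le2e^\tau\Lambda$.

### A.2 Auxiliary lemmas

#### A.2.1 Proof of Lemma 1

**Step 1: $\rho\le3\Lambda$.** For the closed form this follows from (9). Under (8) it follows from (10).

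For stationary weights, we show by backward induction that $\|p_{t+1}\|\le2(T-t)G$. This holds at $t=T$. If it holds at $t$, then (6) gives $|v_{ti}-1|\le|A_{ti}(v)|\le2\Lambda$. Then (4) gives

$$\|p_t\|\le G+\|p_{t+1}\|+\alpha S(1+2\Lambda)\,2TG\le\|p_{t+1}\|+2G.$$

This closes the induction and shows $\rho\le2\Lambda$.

**Step 2: the effect of freezing.** Let $v\ge0$ be arbitrary with $\rho\le3\Lambda$, and put $R=\max_{t\le T+1}\|x_t-x_1\|$. We have

$$x_{t+1}-x_1=-\alpha\sum_{s\le t}\Big[\bar h_s+(\bar g_s-\bar h_s)+\frac1M\sum_i(v_{si}-1)g_{si}\Big].$$

Hence $R\le\alpha T(W+SR+G\rho)$, which gives

$$
R\le1.01\,\alpha T(W+G\rho). \tag{11}
$$

Put $E=\max_{t\ge2}\|p_t-p^0_t\|$. By (4),

$$p_t-p^0_t=\sum_{s\ge t}(\bar g_s-\bar h_s-\alpha H_sp_{s+1}).$$

Since $\sum_s\|H_s\|\le ST(1+3\Lambda)$, it follows that

$$E\le(T-1)SR+\tau(1+3\Lambda)\big((T-1)W+E\big).$$

As $\tau(1+3\Lambda)\le3\omega$, we obtain $E\le1.01(T-1)[SR+\tau(1+3\Lambda)W]$. Finally,

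$$A_{ti}(v)-A^0_{ti}=\lambda\langle g_{ti}-h_{ti},p^0_{t+1}\rangle+\lambda\langle g_{ti},p_{t+1}-p^0_{t+1}\rangle .$$

With (9) and (11), this yields

$$
G\|A(v)-A^0\|_{\rm rms}\le\Lambda\Big(SR+\frac E{T-1}\Big)\le\tau\Lambda\big[4(1+\Lambda)W+3G\rho\big]. \tag{12}
$$

**Step 3: $G\rho\le3\Lambda W$.** For the closed form this follows from (9). For stationary weights, $\rho\le\|A(v)\|_{\rm rms}$. Under (8), integrate (5) along $v_s=\mathbf 1+s(v-\mathbf 1)$ to get

$$0\ge\mathcal J(v)-\mathcal J(\mathbf 1)\ge\tfrac12\rho^2-\rho\max_{s\in[0,1]}\|A(v_s)\|_{\rm rms}.$$

In both cases $\rho\le2\max_s\|A(v_s)\|_{\rm rms}$. Now (9) and (12) give $G\rho\le(2+8\omega)\Lambda W+6\omega G\rho$, which proves the claim.

Thus $v$, $v^0$ and $\mathbf 1$ all lie in the convex set

$$\mathcal V=\{v'\ge0:\ \|v'-\mathbf 1\|_{\rm rms}\le3\Lambda\min(1,W/G)\}.$$

On $\mathcal V$, (11) gives $R\le4\alpha T(1+\Lambda)W$, and (12) gives

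$$\|A(\cdot)-A^0\|_{\rm rms}\le\eta:=13\omega W/G.$$

**Step 4: the distance $z=\|v-v^0\|_{\rm rms}$.** For the closed form, $z=0$. For stationary weights, $z\le\eta$, because the positive part is $1$-Lipschitz.

Now assume (8). Put $a=\|A^0\|_{\rm rms}\le\Lambda W/G$ and $Q(v)=\frac12\|v-\mathbf 1-A^0\|_{\rm rms}^2$. By (5), $\mathcal J-Q$ is $\eta$-Lipschitz on $\mathcal V$. Since $v^0$ is the projection of $\mathbf 1+A^0$ onto the non-negative orthant,

$$Q(v)-Q(v^0)\ge\tfrac12z^2,\qquad Q(\mathbf 1)-Q(v^0)\le\tfrac12a^2,\qquad\|\mathbf 1-v^0\|_{\rm rms}\le a .$$

Condition (8) implies $\mathcal J(v)-\mathcal J(v^0)\le\kappa^2(\mathcal J(\mathbf 1)-\mathcal J(v^0))$. Therefore

$$\tfrac12z^2-\eta z\le\kappa^2\big(\tfrac12a^2+\eta a\big).$$

Hence $(z-\eta)^2\le(\eta+\kappa a)^2$, and so $z\le2\eta+\kappa a$. ∎

#### A.2.2 Proof of Lemma 2

Fix $(t,i)$ and condition on $h=h_{ti}$. Put $k=T-t$ and $a=\langle h,\nabla F(x_1)\rangle$. Then

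$$A^0_{ti}=\lambda ka+X,\qquad X=\frac\lambda M\sum_{s>t}\sum_j\langle h,\,h_{sj}-\nabla F_j(x_1)\rangle .$$

The variable $X$ is a sum of $kM\le n$ independent centred terms. Each lies in an interval of length $2\Lambda/n$. Assumption 2 and Hoeffding's inequality give

$$
\mathbb EX^2\le\lambda k\,\frac{\Lambda\sigma^2}{n}\le\frac{\Lambda^2}{n},\qquad\mathbb P(X\le-1)\le e^{-n/(2\Lambda^2)} . \tag{13}
$$

We claim that

$$
a\,\mathbb E[v^0_{ti}\mid h]\ge a+\lambda k\,a_+^2-\mathcal B. \tag{14}
$$

This is clear if $k=0$. If $a\ge0$, it follows from $\mathbb E[v^0_{ti}\mid h]\ge1+\lambda ka$.

Otherwise put $r_0=\lambda k|a|>0$ and $\psi(r)=\mathbb E(1-r+X)_+-1$. The left side of (14) equals $a-r_0\psi(r_0)/(\lambda k)$. It suffices to prove $r_0\psi(r_0)\le\lambda k\mathcal B$.

*Case $\Lambda\le1$.* Here $|A^0_{ti}|\le1$, so $\psi(r_0)=-r_0<0$.

*Case $1<\Lambda\le\sqrt n$.* The function $\psi$ is convex and non-increasing. By (13),

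$$\psi(1)=\tfrac12\mathbb E|X|-1\le-\tfrac12.$$

Let $q=\psi(0)=\mathbb E(1+X)_-$. The Cauchy–Schwarz inequality gives $q^2\le\mathbb EX^2\,\mathbb P(X\le-1)$. By convexity, $\psi(r)\le q-r/2$ on $[0,1]$, and $\psi<0$ on $[1,\infty)$. Thus $r_0\psi(r_0)\le q^2/2\le\lambda k\mathcal B$.

*Case $\Lambda>\sqrt n$.* We have $\psi(r)\le\mathbb E(X-r)_+\le\mathbb EX^2/(4r)$, and (13) applies.

This proves (14). Now take expectations and average over $i$. The mean of $a$ is $\|\nabla F(x_1)\|^2$. By Jensen's inequality, the mean of $a_+^2$ is at least $\|\nabla F(x_1)\|^4$. Finally, the average of $\lambda k$ over $t$ is $\Lambda/(2G^2)$. ∎

### A.3 Proof of Theorem 3

In one block, write $x_{T+1}-x_1=-\alpha T(d^0+r)$, where

$$r=\frac1{MT}\sum_{t,i}\big[(v_{ti}-v^0_{ti})g_{ti}+v^0_{ti}(g_{ti}-h_{ti})\big].$$

Since $0\le v^0_{ti}\le1+\Lambda$, Lemma 1 gives

$$\|r\|\le(30\omega+\kappa\Lambda)W,\qquad \tfrac S2\|x_{T+1}-x_1\|^2\le8\alpha T\omega W^2.$$

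Put $b=\|\nabla F(x_1)\|$, so that $W=b+Y$. By the smoothness of $F$,

$$
\begin{aligned}
\frac{F(x_{T+1})-F(x_1)}{\alpha T}+\langle\nabla F(x_1),d^0\rangle
&\le(30\omega+\kappa\Lambda)bW+8\omega W^2\\
&=\omega(38b^2+46bY+8Y^2)+\kappa\Lambda(b^2+bY)\\
&\le\big(61\omega+\kappa\Lambda+\tfrac18\big)b^2+(31\omega+2\kappa^2\Lambda^2)Y^2 .
\end{aligned}
$$

The coefficient of $b^2$ is at most $1/2$. Take expectations, apply Lemma 2, and sum over the $N/T$ blocks. Let $m$ be the average of $\mathbb Eb^2$ over the blocks. Jensen's inequality then gives

$$
\frac m2+\frac{\Lambda m^2}{2G^2}-\mathcal B\le\Gamma:=\frac\Delta{\alpha N}+12(31\omega+2\kappa^2\Lambda^2)\frac{\sigma^2}{MT}.
$$

If $\Lambda\le\sqrt n$, then $2\mathcal B\le\Phi$, so $m\le2\Gamma+\Phi$. If $\Lambda>\sqrt n$, there are two possibilities. Either $m\le G\sigma/\sqrt{2n}\le1.2\,\Phi$, or $\Lambda m^2/(2G^2)\ge\mathcal B$ and hence $m\le2\Gamma$. In all cases $m\le2\Gamma+1.2\,\Phi$.

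Within a block, Lemma 1 gives $\|\nabla F(x_t)\|\le b+4\omega W$. Therefore

$$\|\nabla F(x_t)\|^2\le\tfrac43(1+4\omega)^2b^2+64\omega^2Y^2\le\tfrac32b^2+\omega Y^2 .$$

It follows that $\mathcal E_N\le3\Gamma+1.8\,\Phi+12\omega\sigma^2/(MT)$. Substituting $\omega/T=\alpha S(1+\Lambda)^2$ proves the theorem. ∎

## B Lower bound on the floor

We prove Theorem 5.

### B.1 Reduction to an uphill drift

Let $\zeta\in\mathbb R^2$ be centred and finitely supported, with $\|\zeta\|+\epsilon\le G$. Let $\mu(\epsilon)$ be the first coordinate of $\mathbb Ed^0$ when the $h_{ti}$ are independent copies of $\zeta+(\epsilon,0)$. We show that it suffices to have $\mu(\epsilon)<0$ for some $\epsilon>0$.

Choose a $C^2$ function $\varphi$ with $\varphi(y)=y$ for $y\ge0$, constant for $y\le-2\epsilon/S$, and with $0\le\varphi''\le S/\epsilon$. For $x=(y,z)$, set

$$\ell(x)=\langle\zeta,x\rangle+\epsilon\varphi(y),\qquad F(x)=\epsilon\varphi(y),\qquad x_1=(\epsilon/S,0).$$

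Both assumptions hold with the stated constants, and $\|\nabla F\|=\epsilon$ on $\{y\ge0\}$.

Take $\alpha$ small enough that $\omega\le1/500$. By Lemma 1, a block that starts at $y\ge\alpha TG(1+3\Lambda)$ stays in $\{y\ge0\}$. The losses are linear there, so $A(v)=A^0$. Since minimisers are stationary, all weights of tolerance $0$ then equal $v^0$.

Until the first block that starts below this level, the starting values of $y$ therefore equal $\epsilon/S+\alpha TZ_j$. Here $(Z_j)$ is a random walk from $0$ whose increments are bounded, have mean $-\mu(\epsilon)>0$, and have a law independent of $\alpha$. By the strong law of large numbers, $\inf_jZ_j>-\infty$ almost surely. For all sufficiently small $\alpha$, the level is thus never crossed, with probability at least $1/2$.

The scores $A^0$ depend only on $\Lambda$ and the vectors $h_{ti}/G$. We may therefore take $G=1$ below, so that $\lambda/M=\Lambda/n$.

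### B.2 Every $\Lambda>1$

Choose $0<\eta\le1/n$ and $0<a<b<1$ with $\Lambda ab=1+\eta$. Let $\zeta=(a,0)$ with probability $b/(a+b)$, and $\zeta=(-b,0)$ otherwise.

First take $\epsilon=0$. A later task of the opposite sign contributes $-(1+\eta)/n$ to $A^0_{ti}$. A later task of the same sign contributes a positive amount. Since $(1+\eta)(n-1)\le n$, we have $1+A^0_{ti}<0$ only if $t=1$ and all $n$ later tasks have the opposite sign. In that case $1+A^0_{ti}=-\eta$.

Use $(1+A)_+=(1+A)+(1+A)_-$. By independence, $\mathbb E[h_{ti}(1+A^0_{ti})]=0$. Hence

$$\mu(0)=-\frac\eta T\cdot\frac{ab\,(b^n-a^n)}{(a+b)^{n+1}}<0.$$

On $[0,1-b]$, each score is $2\Lambda$-Lipschitz in $\epsilon$ and each weight is at most $1+\Lambda$. So $\mu$ is $(1+3\Lambda)$-Lipschitz there, and $\mu(\epsilon)<0$ for small $\epsilon>0$. This proves the first assertion.

For $2\le\Lambda\le100$, take $\eta=1/(4n)$ and $b=1.2a$. Then $b^2\le3/4$, $a^2\ge1/120$ and $T\le2n$. Thus $\mu(0)\le-e^{-C'n}$, and we can take $\epsilon=e^{-C''n}$, with universal $C',C''$. Since $n\le10^4n/\Lambda^2$, this gives the stated bound.

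### B.3 The range $\Lambda\ge100$

Let $\chi$ equal $0$ with probability $1/2$, and $\pm1$ with probability $1/4$ each. Let $\Sigma_j$ be a sum of $j$ independent copies. Then $\mathbb E\Sigma_j^2=j/2$ and $\mathbb E\Sigma_j^4\le3(j/2)^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(\Sigma_j\ge\sqrt{j/8})\ge3/32$.

For integers $1\le r\le m$, split $m$ terms into $r$ groups, each of size at least $m/(2r)$. This gives

$$
\mathbb P\big(\Sigma_m\ge\sqrt{rm}/4\big)\ge\pi_r:=(3/32)^r. \tag{15}
$$

Set

$$s=\frac{\Lambda}{69\sqrt n},\qquad r=\lceil s^{-2}\rceil,\qquad b=s\sqrt r\ge\max(1,s),\qquad w=\frac s{128}.$$

Define $a>0$ by $3\Lambda a^2=w$, so that $a^2=1/(26496\sqrt n)$, and let $\epsilon=a\pi_r/64$. Take $\zeta=(a,0)$ if $\chi=0$, and $\zeta=(-a,\chi/2)$ otherwise. Then $\zeta$ is centred and $\|\zeta\|+\epsilon\le1$.

Consider a task with $m=M(T-t)$ later tasks. The first coordinate $h^{(1)}$ of its gradient lies in $[a,3a/2]$ if $\chi=0$, and in $[-a,-a/2]$ otherwise. Its score is

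$$A^0_{ti}=U+\frac\Lambda{4n}\chi\Sigma_m,\qquad|U|\le w,$$

where $U$ collects the first coordinates and $\Sigma_m$ is independent of $\chi$. By independence,

$$\mathbb E[h^{(1)}(1+A^0_{ti})]=\epsilon+\lambda(T-t)\,\epsilon\,\mathbb E(h^{(1)})^2\le\epsilon(1+w)\le2\epsilon b.$$

Split the negative part according to whether $\chi=0$, and use the symmetry of $\Sigma_m$. This gives

$$\mathbb E[h^{(1)}v^0_{ti}]\le2\epsilon b+\frac{3a}4(w-1)_+-\frac a4\,\mathbb E\Big(\frac\Lambda{4n}\Sigma_m-1-w\Big)_+ .$$

If $w>1$, then $r=1$ and $b=s$. The middle term is therefore always at most $a\pi_rb/16$.

At least half of the steps $t$ have $m\ge n/2$. For these steps $r\le m$, because $s^{-2}=4761n/\Lambda^2\le n/2$. By (15), with probability at least $\pi_r$,

$$\frac\Lambda{4n}\Sigma_m\ge\frac{69\,b}{16\sqrt2}\ge3b.$$

The last expectation is then at least $\pi_r(3b-1-w)\ge\pi_rb$. Averaging over $t$ yields

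$$\mu(\epsilon)\le b\Big(2\epsilon+\frac{a\pi_r}{16}-\frac{a\pi_r}8\Big)<0 .$$

Finally, $r\le1+4761n/\Lambda^2$, so $\epsilon^2\ge c\,n^{-1/2}e^{-Cn/\Lambda^2}$. ∎

## C Lower bound for all weighting rules

We prove Theorem 6. Superscripts denote coordinates.

### C.1 A gated chain

Let $\Psi(s)=\exp(1-(2s-1)^{-2})$ for $s>1/2$, and $\Psi(s)=0$ otherwise. Let $\Xi(s)=\sqrt e\int_{-\infty}^se^{-r^2/2}dr$. On $\mathbb R^K$, define

$$f(y)=-\Psi(1)\,\Xi(y^{(1)})+\sum_{j=2}^K\big[\Psi(-y^{(j-1)})\,\Xi(-y^{(j)})-\Psi(y^{(j-1)})\,\Xi(y^{(j)})\big].$$

We use the following facts, due to Carmon et al. (2020) and collected in Arjevani et al. (2023, Lemma 2):

- $f$ is smooth and $f(0)-\inf f\le12K$.
- $\nabla f$ is $152$-Lipschitz and $\|\nabla f\|_\infty\le23$.
- $\|\nabla f(y)\|\ge1$ whenever $y^{(K)}=0$.

Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Put

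$$P(y)=\sqrt e\sum_{j=2}^K\Psi(|y^{(j-1)}|)\;y^{(j)}\;\theta\big(16\|y^{(\ge j)}\|^2\big).$$

The $j$-th summand and its derivatives vanish outside the set $\{|y^{(j-1)}|>\frac12,\ \|y^{(\ge j)}\|<\frac12\}$. These sets are disjoint. Hence $|P|$, $\|\nabla P\|$ and $\|\nabla^2P\|$ have universal bounds.

For $z\in\mathbb R^{(MN)^2}$, define

$$U(y,z)=f(y)+\big(1-\theta(\|z\|^2)\big)P(y)+C_1\sqrt{1+\|z\|^2},\qquad C_1=\sqrt2\,\big(1+4\|\theta'\|_\infty\|P\|_\infty\big).$$

This function has three properties.

**(i)** For a universal $C_2$, each of $\|\nabla^2U\|$, $\|\nabla_zU\|$ and $\|\nabla_yU\|_\infty$ is at most $C_2$. Also $\|\nabla U\|\le C_2\sqrt K$, $U(0)-\inf U\le C_2K$, and $\nabla_zU$ is a multiple of $z$. These follow from the bounds above.

**(ii)** If $y^{(K)}=0$, then $\|\nabla U\|\ge1$. Indeed, for $\|z\|\le1$ we have $\nabla_yU=\nabla f$. For $\|z\|\ge1$, the choice of $C_1$ gives $\|\nabla_zU\|\ge1$.

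**(iii)** Suppose that $j\ge2$ and $y^{(\ge j)}=0$. Direct differentiation gives $\partial_jP=-\partial_jf=\sqrt e\,\Psi(|y^{(j-1)}|)$, and $\partial_lP=\partial_lf=0$ for $l>j$. So the derivatives of $U$ in $y^{(l)}$ vanish for $l>j$, and

$$\partial U/\partial y^{(j)}=-\sqrt e\;\theta(\|z\|^2)\,\Psi(|y^{(j-1)}|).$$

### C.2 Proof of Theorem 6

Set

$$\epsilon^2=\frac\sigma{16C_2^2}\sqrt{\frac{S\Delta}{MN}},\qquad K_0=\frac{S\Delta}{C_2^2\epsilon^2}\ge16,\qquad K=\lfloor K_0\rfloor,\qquad b=\frac{C_2\epsilon}S .$$

Let $F(x)=\epsilon b\,U(x/b)$, $x_1=0$ and $\ell(x)=F(x)+\langle\zeta,x\rangle$. Here $\zeta$ is uniform on the signed coordinate vectors of length $\sigma$ in the $z$-space. By (i), both assumptions hold. With probability at least $1/2$, the $MN$ sampled vectors $\zeta_{ti}$ use distinct coordinates. We work on this event.

Take any weights. Write $x_t/b=(y_t,z_t)$, $c_{ti}=\alpha u_{ti}\epsilon/b$, $c_t=\sum_ic_{ti}$ and $\nu=\sigma^2/(M\epsilon^2)$. The dynamics becomes

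$$y_{t+1}=y_t-c_t\nabla_yU,\qquad z_{t+1}=z_t-c_t\nabla_zU-\epsilon^{-1}\sum_ic_{ti}\zeta_{ti}.$$

By induction, $z_t$ lies in the span of the earlier noise vectors. Orthogonality and $\sum_ic_{ti}^2\ge c_t^2/M$ give

$$
\|z_{t+1}\|^2\ge\|z_t\|^2-2C_2|c_t|\,\|z_t\|+\nu c_t^2\ge\Big(1-\frac{2C_2^2}\nu\Big)\|z_t\|^2+\frac\nu2c_t^2 . \tag{16}
$$

Suppose that $y_t^{(K)}\ne0$ for some $t\le N+1$. Let $t_j\le N$ be the first $t$ with $y_{t+1}^{(\ge j)}\ne0$. For $j\ge2$, property (iii) forces

$$|y_{t_j}^{(j-1)}|>\tfrac12,\qquad \|z_{t_j}\|<2.$$

Hence $m=t_j-t_{j-1}\ge1$. Since $y_{t_{j-1}}^{(j-1)}=0$, property (i) gives $\sum|c_t|\ge1/(2C_2)$, where the sum runs over $t_{j-1}\le t<t_j$.

If $m\le\nu/(4C_2^2)$, then $(1-2C_2^2/\nu)^m\ge1/2$. In that case (16) gives

$$4>\|z_{t_j}\|^2\ge\frac\nu4\sum c_t^2\ge\frac\nu{16C_2^2m}.$$

In either case $m\ge\nu/(64C_2^2)$. Summing over $j$ and using $K-1\ge K_0/3$ yields

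$$N\ge t_K\ge\frac{K_0\nu}{192C_2^2}=\frac{256}{192}N,$$

a contradiction. Thus $y_t^{(K)}=0$ for all $t\le N+1$, and (ii) gives $\|\nabla F(x_t)\|\ge\epsilon$. ∎

## D Other learning rates and Adam

### D.1 Proof of Proposition 7

By (10), $\|x_t-\hat x_t\|\le R_0:=2e^{2\tau}\alpha TG\Lambda$ throughout a block. The uniform trajectory has no look-ahead, so the usual descent inequality applies to it:

$$\mathbb EF(\hat x_{T+1})\le F(x_1)-\alpha\Big(1-\frac{\alpha S}2\Big)\sum_{t=1}^T\mathbb E\|\nabla F(\hat x_t)\|^2+\frac{T\alpha^2S\sigma^2}{2M}.$$

We also have

$$F(x_{T+1})\le F(\hat x_{T+1})+GR_0,\qquad \|\nabla F(x_t)\|^2\le\|\nabla F(\hat x_t)\|^2+2GSR_0.$$

Combining these inequalities and summing over the blocks gives the claim. ∎

### D.2 Proof of Proposition 8

Here $t$ counts all steps, $N$ is large, and the constants $c,C$ may depend on every parameter except $N$. Let $d_t=\sum_iu_{ti}g_{ti}$. Adam is the update

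$$x_{t+1}=x_t-\alpha D_t\hat m_t,\qquad D_t=\operatorname{diag}(\sqrt{\hat s_t}+\varepsilon)^{-1}.$$

The vector $\hat m_t$ averages $d_r$ over $r\le t$, with coefficients $(1-\beta_1)\beta_1^{t-r}/(1-\beta_1^t)$. The vector $\hat s_t$ averages the coordinatewise squares of $d_r$ in the same way, with $\beta_2$.

**The weights.** Assume inductively that $\|d_r\|\le2G$ in all earlier blocks. Mark the uniform rollout of the current block by primes, and let $z=\max_t\|d_t-d'_t\|$ over the block. The triangle inequality gives

$$\|\hat m_t-\hat m'_t\|\le z,\qquad\|\sqrt{\hat s_t}-\sqrt{\hat s'_t}\|_\infty\le z,\qquad\|\hat m'_t\|\le2G.$$

Hence $R:=\max_t\|x_t-x'_t\|\le C\alpha z$. We also have $z\le SR+G\sqrt T\rho$, so $R\le C\alpha\rho$ for large $N$.

The condition $J(u)\le J(\hat u)$ gives $\frac{\beta_uT}{2M}\rho^2\le MTGR$, and thus $\rho\le C\alpha$. Consequently $\|d_t-\bar g_t\|\le C\alpha$, which closes the induction. In particular, $cI\preceq D_t\preceq CI$, and every step has length at most $C\alpha$.

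**Descent.** Choose an integer $L=O(\log N)$ with $L\ge1$ and $\beta_1^L\le\alpha$. For $t\ge2\sqrt N$, let $t_0\ge\sqrt N$ be the start of the block containing $t-L$. Let $\mathbb E_0$ condition on the blocks before $t_0$, and put $g_0=\nabla F(x_{t_0})$.

For $t_0\le r\le t$, we have $\|x_r-x_{t_0}\|\le C\alpha L$, so $\|d_r-\nabla\bar\ell_r(x_{t_0})\|\le C\alpha L$. The steps before $t_0$ have total coefficient at most $\alpha$ in $\hat m_t$. Therefore

$$\|\mathbb E_0\hat m_t-g_0\|\le C\alpha L.$$

For $r\ge\sqrt N$, the newest term of $\hat s_r$ has coefficient $(1-\beta_2)/(1-\beta_2^r)\le2\alpha$. Thus $\|\hat s_t-\hat s_{t_0-1}\|_\infty\le C\alpha L$, and so $\|D_t-D_{t_0-1}\|\le C\sqrt{\alpha L}$. The matrix $D_{t_0-1}$ is fixed under $\mathbb E_0$. It follows that

$$\mathbb E_0\langle\nabla F(x_t),D_t\hat m_t\rangle\ge c\|g_0\|^2-C\sqrt{\alpha L}\,\|g_0\|-C\alpha L\ge c'\,\mathbb E_0\|\nabla F(x_t)\|^2-C'\alpha L .$$

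Insert this into

$$F(x_{t+1})\le F(x_t)-\alpha\langle\nabla F(x_t),D_t\hat m_t\rangle+C\alpha^2,$$

take expectations, and sum over $2\sqrt N\le t\le N$. The earlier steps change $F$ by at most $C$ and contribute at most $2G^2/\sqrt N$ to $\mathcal E_N$. We obtain

$$\mathcal E_N\le C\Big(\frac1{\alpha N}+\alpha L\Big)=O(N^{-1/2}\log N).\qquad∎$$
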